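\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{introtheorem}{Theorem 2 (population case)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Top}{\operatorname{Top}}

\title{A Short Proof of Certifiably Robust Interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levine, Singla and Feizi showed that a gap in a Gaussian-smoothed saliency map certifies how many of its top $K$ entries survive an $L_2$ attack. We give a short proof of this theorem, in both its population and its finite-sample form. The proof consists of one pointwise inequality, one chain of comparisons, and a count with two cases. It needs no auxiliary randomization, differentiation or optimization, and the only result it quotes is Hoeffding's inequality, for the sampling error. It also improves the certificate by one rank, and we show that the improved population certificate is optimal.
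\end{abstract}

\section{Introduction}

\subsection{Motivation}

A saliency map scores the features of an input by their importance to a prediction. An imperceptible change to the input can change which features score highest \citep{ghorbani}. \citet{levine} proved that averaging a bounded map over Gaussian noise, as in SmoothGrad \citep{smilkov}, limits this effect. Their theorem is the guarantee behind Sparsified SmoothGrad.

Their proof first shows that each smoothed score becomes Lipschitz after composition with the Gaussian quantile function. To do so, it turns the score into a random classifier and invokes both halves of the Gaussian Neyman--Pearson lemma of \citet{cohen}. The shortest published alternative that we know, due to \citet{salman}, reaches the same Lipschitz property by computing a gradient and solving an extremal problem for it. The Lipschitz formulation remains in use in recent work \citep{xia,brau}. Our aim is to prove the certificate from first principles with fewer steps than either route.

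\subsection{Proposed Approach and Main Contributions}

Let $h$ be a saliency map with values in $[0,1]^n$, and let $\bar h(x)=\E[h(x+\epsilon)]$ with $\epsilon\sim\mathcal N(0,\sigma^2I)$. Write $\bar h_{[i]}(x)$ for the $i$-th largest entry of $\bar h(x)$, and $\Phi$ for the standard normal cdf. We prove the following.

\begin{introtheorem}
Let $1\le i\le K\le n$ and $\|\tilde x-x\|_2\le\rho$. If
\begin{equation}\label{eq:intro}
\Phi\Big(\Phi^{-1}\big(\bar h_{[i]}(x)\big)-\frac{2\rho}{\sigma}\Big)\ \ge\ \bar h_{[2K-i+1]}(x),
\end{equation}
then the top-$K$ sets of $\bar h(x)$ and $\bar h(\tilde x)$ share at least $i$ indices.
\end{introtheorem}

\citet{levine} require \eqref{eq:intro} with $\bar h_{[2K-i]}(x)$ on the right, which is a stronger hypothesis. Section~\ref{sec:cert} also recovers their pairwise bound and their finite-sample statements, with the same constants.

Our approach is to read the left side of \eqref{eq:intro} as the cost of a \emph{round trip}. It equals $\ell(\ell(\bar h_{[i]}(x)))$, where $\ell(z)=\Phi(\Phi^{-1}(z)-\rho/\sigma)$. A move of length at most $\rho$ cannot take a smoothed score $z$ below $\ell(z)$. If feature $j$ beats feature $i$ at $\tilde x$, we follow $i$ from $x$ to $\tilde x$ and follow $j$ back:
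\[
\ell\big(\ell(\bar h_i(x))\big)\ \le\ \ell\big(\bar h_i(\tilde x)\big)\ <\ \ell\big(\bar h_j(\tilde x)\big)\ \le\ \bar h_j(x).
\]
Sampling error adds one link at each end of this chain. So a one-sided bound for a single move is enough. That bound follows by integrating a pointwise fact: if $D$ and $t$ have the same sign, then $De^{t}\ge D$.

The ingredients have precedents. The sign comparison is the idea behind the lemma of \citet{np}, and \citet{lecuyer} used a weaker stability bound in both directions. Our contribution is the reduction of the whole certificate to these few lines, together with the sharp rank in \eqref{eq:intro}. Appendix~\ref{app:proofs} contains the complete proofs, Appendix~\ref{app:related} gives further credit, and Appendix~\ref{app:compare} lists the steps that are removed.

\section{Smoothing Certificates from a Round Trip}\label{sec:cert}

\subsection{Notation}

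Fix $\sigma>0$, $\rho\ge0$, an input $x\in\R^d$, and a measurable $h:\R^d\to[0,1]^n$. For saliency maps, $d=n$. The population and empirical smoothings of $h$ are
\[
\bar h(x)=\E[h(x+\epsilon)],\qquad \tilde h(x)=\frac1q\sum_{k=1}^q h(x+\epsilon_k),
\]
where $\epsilon,\epsilon_1,\dots,\epsilon_q$ are independent with law $\mathcal N(0,\sigma^2I)$. We use the bar for scalar functions too.

For $v\in\R^n$, let $v_{[k]}$ be its $k$-th largest entry, with $v_{[k]}=-\infty$ for $k>n$. For $1\le K\le n$, the top-$K$ set and the top-$K$ overlap are
\[
\Top_K(v)=\{j: v_j\ge v_{[K]}\},\qquad R_K(v,v')=|\Top_K(v)\cap\Top_K(v')|.
\]
Entries tied for $K$-th place thus all belong to the top-$K$ set. This is the convention of \citet[proof of Theorem~2]{levine}.

\subsection{Robustness Certificate}

Two definitions let us treat exact and sampled maps at once.

\begin{definition}[Floor functions]
The \emph{one-way floor} is the strictly increasing function $\ell:\R\to\R$ given by
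\[
\ell(z)=\Phi\Big(\Phi^{-1}(z)-\frac\rho\sigma\Big)\quad\text{for }0<z<1,\qquad \ell(z)=z\quad\text{otherwise}.
\]
For $\eta\ge0$, the \emph{round-trip floor} is the increasing function
\[
L_\eta(z)=\ell\big(\ell(z-\eta)\big)-\eta .
\]
For $0<z-\eta<1$, it equals $\Phi(\Phi^{-1}(z-\eta)-2\rho/\sigma)-\eta$.
\end{definition}

\begin{definition}[Estimate]
A vector $y\in\R^n$ is an \emph{$\eta$-estimate} if $|y_j-\bar h_j(x)|\le\eta$ for every $j$.
\end{definition}

The first result says when the order of two features is safe from attack.

\begin{theorem}\label{thm:pair}
Let $y$ be an $\eta$-estimate and let $\|\tilde x-x\|_2\le\rho$. For all $i,j$,
\[
L_\eta(y_i)\ge y_j\quad\Longrightarrow\quad \bar h_i(\tilde x)\ge\bar h_j(\tilde x).
\]
\end{theorem}

The case $y=\bar h(x)$, $\eta=0$ is Theorem~1 of \citet{levine}, whose floor function is $L_0$. Their empirical floor function is $L_c$, with $c$ as below, and their Corollary~1 is another case of the same statement.

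\begin{corollary}\label{cor:emp}
Let $0<p<1$ and $c=\sqrt{\ln(2n/(1-p))/(2q)}$. With probability at least $p$, the vector $\tilde h(x)$ is a $c$-estimate. On this event, for all $i,j$ and all $\tilde x$ with $\|\tilde x-x\|_2\le\rho$,
\[
L_c\big(\tilde h_i(x)\big)\ge\tilde h_j(x)\quad\Longrightarrow\quad\bar h_i(\tilde x)\ge\bar h_j(\tilde x).
\]
\end{corollary}

The main result passes from pairs of features to the top-$K$ overlap.

\begin{theorem}\label{thm:top}
Let $y$ be an $\eta$-estimate, let $1\le i\le K\le n$, and let $\|\tilde x-x\|_2\le\rho$. Then
\[
L_\eta(y_{[i]})\ge y_{[2K-i+1]}\quad\Longrightarrow\quad R_K\big(y,\bar h(\tilde x)\big)\ge i.
\]
\end{theorem}

Taking $y=\bar h(x)$ and $\eta=0$ gives the statement in the introduction. For the sampled map, let $R^{\rm cert}$ be the largest $i\le K$ with $L_c(\tilde h_{[i]}(x))\ge\tilde h_{[2K-i+1]}(x)$, or $0$ if there is none. Theorem~\ref{thm:top} and Corollary~\ref{cor:emp} give
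\begin{equation}\label{eq:emp}
\Pr\Big[R_K\big(\tilde h(x),\bar h(\tilde x)\big)\ge R^{\rm cert}\ \text{ for all }\tilde x\text{ with }\|\tilde x-x\|_2\le\rho\Big]\ \ge\ p.
\end{equation}
Since $\tilde h_{[2K-i]}(x)\ge\tilde h_{[2K-i+1]}(x)$, our $R^{\rm cert}$ is at least as large as that of \citet{levine}. So \eqref{eq:emp} contains their Theorem~2.

\section{Tightness of the Certificate}

The extra rank matters most when $i=K$. The original population test then reads $L_0(y_{[K]})\ge y_{[K]}$, which fails whenever $\rho>0$ and $0<y_{[K]}<1$. The new test reads $L_0(y_{[K]})\ge y_{[K+1]}$, so it can certify the entire top-$K$ set. For $K=1$ it gives the certified radius of \citet{cohen}. When the scores are distinct, no test based only on $\bar h(x)$ can do better for general $h$.

\begin{theorem}\label{thm:tight}
Let $1>y_1>\dots>y_n>0$ and $1\le i\le K\le n$. If $L_0(y_{[i]})<y_{[2K-i+1]}$, then there are a measurable $h:\R^d\to\{0,1\}^n$ and a point $\tilde x$ such that
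\[
\bar h(x)=y,\qquad \|\tilde x-x\|_2=\rho,\qquad R_K\big(y,\bar h(\tilde x)\big)<i.
\]
\end{theorem}

This result is not used in proving the certificate.

\section{Conclusion}

The certificate of \citet{levine} follows from a single one-sided bound, applied on the way to the perturbed input and again on the way back. This accounts for each term of the formula: two moves cost $2\rho/\sigma$, and the two ends of the trip cost $c$ each. A direct count then gives the overlap bound with the best possible rank.

\appendix

\section{Proofs}\label{app:proofs}

We begin with the bound for a single move.

\begin{lemma}\label{lem:move}
Let $f:\R^d\to[0,1]$ be measurable. For any $x,x'\in\R^d$ with $\|x'-x\|_2\le\rho$, we have $\bar f(x')\ge\ell(\bar f(x))$.
\end{lemma}

\begin{proof}
If $\bar f(x)\in\{0,1\}$, then $f$ is constant almost everywhere and equality holds. Otherwise write $\bar f(x)=\Phi(a)$ and $x'=x+\sigma su$, with $\|u\|_2=1$ and $0\le s\le\rho/\sigma$. Put
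\[
D(z)=f(x+\sigma z)-\mathbf 1\{u\cdot z\le a\},\qquad t(z)=s\,(u\cdot z-a).
\]
Both functions are $\le0$ where $u\cdot z\le a$ and $\ge0$ elsewhere, so $De^{t}\ge D$. Let $\varphi$ be the standard Gaussian density on $\R^d$. Expanding the square gives $\varphi(z-su)=Ce^{t(z)}\varphi(z)$, with $C=e^{sa-s^2/2}$. Hence
\[
\bar f(x')-\Phi(a-s)=\int D(z)\,\varphi(z-su)\,dz
=C\!\int De^{t}\varphi\ \ge\ C\!\int D\varphi
=C\big(\bar f(x)-\Phi(a)\big)=0.
\]
Finally, $\Phi(a-s)\ge\Phi(a-\rho/\sigma)=\ell(\bar f(x))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
We prove the contrapositive. If $\bar h_i(\tilde x)<\bar h_j(\tilde x)$, apply Lemma~\ref{lem:move} to $h_i$ from $x$ to $\tilde x$, and to $h_j$ from $\tilde x$ to $x$. Since $\ell$ is strictly increasing,
\[
\ell\big(\ell(y_i-\eta)\big)\le\ell\big(\ell(\bar h_i(x))\big)\le\ell\big(\bar h_i(\tilde x)\big)<\ell\big(\bar h_j(\tilde x)\big)\le\bar h_j(x)\le y_j+\eta .
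\]
Thus $L_\eta(y_i)<y_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:emp}]
An average of $q$ independent $[0,1]$-valued random variables differs from its expectation by $c$ or more with probability at most $2e^{-2qc^2}$ \citep[Theorem~1]{hoeffding}. This bound equals $(1-p)/n$. Sum over the $n$ coordinates and apply Theorem~\ref{thm:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Number the features so that $y_1\ge\dots\ge y_n$, and let $T=\Top_K(\bar h(\tilde x))$. It suffices to find $i$ members of $T$ among $1,\dots,K$.

If $T$ contains no index above $2K-i$, then at most $K-i$ of its members exceed $K$, and we are done because $|T|\ge K$. If $T$ contains some $j>2K-i$, then every $m\le i$ satisfies
\[
L_\eta(y_m)\ge L_\eta(y_i)\ge y_{2K-i+1}\ge y_j .
\]
Theorem~\ref{thm:pair} gives $\bar h_m(\tilde x)\ge\bar h_j(\tilde x)$, so $1,\dots,i$ all lie in $T$.
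\end{proof}

This completes the proof of the certificate.

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
The hypothesis forces $2K-i+1\le n$. Choose a unit vector $u$, let $\tilde x=x+\rho u$, and define
\[
h_j(x+\sigma z)=
\begin{cases}
\mathbf 1\{u\cdot z\le\Phi^{-1}(y_j)\}, & j\le K,\\
\mathbf 1\{-u\cdot z\le\Phi^{-1}(y_j)\}, & j>K.
\end{cases}
\]
Then $\bar h(x)=y$. The vector $w=\bar h(\tilde x)$ has $w_j=\ell(y_j)$ for $j\le K$ and $w_j=\ell^{-1}(y_j)$ for $j>K$, so the hypothesis says that $w_i<w_{2K-i+1}$. Therefore $w_j>w_i$ for each of the $K$ indices
\[
j\in\{1,\dots,i-1\}\cup\{K+1,\dots,2K-i+1\}.
\]
Since $w_i\ge\dots\ge w_K$, none of $i,\dots,K$ lies in $\Top_K(w)$. As $\Top_K(y)=\{1,\dots,K\}$, the overlap is at most $i-1$.
\end{proof}

\section{Related Works}\label{app:related}

The statement of Lemma~\ref{lem:move} is known. For indicator functions it is the Gaussian shift inequality \citep{kuelbs}, which \citet{cohen} derived for use in classification. \citet{levine} and \citet{salman} proved it for bounded functions in Lipschitz form, and it corresponds to the Gaussian trade-off function of \citet{dong}. Subtracting the extremal test and examining the sign of the difference goes back to \citet{np}. The version with one sign change is standard in the theory of monotone likelihood ratios \citep{karlin}. Our proof of the lemma applies this classical device directly to the score.

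\citet[Proposition~1]{lecuyer} compare two class scores by using a differential privacy bound once in each direction. \citet{lyu} obtain the sharp classification radius by an analogous argument with trade-off functions, and iterating such a function is how \citet{dong} treat group privacy. These are the closest precedents for the round trip.

\citet{liu} certify top-$K$ overlap by a different criterion, based on R\'enyi divergence. Their analysis considers exchanges between the last entries inside the top $K$ and the first entries outside it, as does the example in Theorem~\ref{thm:tight}.

\section{Comparison to Earlier Proofs}\label{app:compare}

Once its citations are unfolded, each proof below contains a comparison with a half-space. In our proof, that comparison is the inequality $De^t\ge D$, and integrating it finishes the Gaussian part of the argument. The earlier proofs need the following additional steps.

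\begin{itemize}
\item \citet{levine} replace the score by a Bernoulli variable. They import the Neyman--Pearson lemma for random tests and its Gaussian specialization, each in two directions. They then compute four probabilities for two half-spaces and assemble a Lipschitz bound. Here there is no random test or testing lemma, and there is one half-space.

\item \citet[Appendix~A]{salman} differentiate the Gaussian convolution and $\Phi^{-1}$. They maximize the directional derivative over all functions with a given mean, which is where half-spaces enter. They then evaluate a truncated Gaussian moment and pass from the gradient bound to finite moves. Here the comparison is made for the finite move itself, so the derivatives, the moment and the final passage all disappear.

\item \citet{zhang} form a Lagrangian dual, evaluate the integral of the positive part of a difference of densities, and optimize over the perturbation and the multiplier. Here there is nothing to optimize.

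\item \citet{lyu} give a brief deduction, but from the privacy theorem for the Gaussian mechanism \citep{dong}. That theorem already contains Lemma~\ref{lem:move} and is itself proved by the Neyman--Pearson lemma.
\end{itemize}

The last three works concern classification. To reach the theorem of \citet{levine}, each would still need the sampling and counting steps, which Appendix~\ref{app:proofs} includes.

\end{document}
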